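# The price of unbiasedness and of linearity for fused counterfactual estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of several behavior policies has produced $n$ examples, the importance weights of smallest variance depend on the unknown rewards. For nonnegative rewards, we determine how closely an estimator can approach the best nonnegative weights, uniformly in the number of policies. Relative to the squared value of the target policy, the smallest achievable excess mean square error is exactly $1/(2n)$ for unbiased estimators, of order $n^{-4/3}$ for estimators that are linear in the rewards, and $n^{-2}$ up to logarithmic factors for arbitrary estimators.

## 1 Introduction

A system that learns from interaction, such as a robot or an ad server, leaves behind logs produced by several behavior policies. Counterfactual, or off-policy, evaluation uses these logs to estimate the expected reward
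$$J=\sum_{\tau\in\mathcal T}\pi_{\rm test}(\tau)\,\bar r(\tau)$$
of a target policy $\pi_{\rm test}$ that has not been run. Here $\bar r(\tau)$ is the mean reward of action $\tau$. Estimators are judged by their Mean Square Error (MSE).

Nedelec, Le Roux and Perchet [9] prove, as do Agarwal et al. [1], that *Fused Importance Sampling* (FIS) dominates *Basic Importance Sampling* (BIS). They propose further weights, called OUIS, tuned to the means and variances of the rewards. They leave open whether accepting some bias leads to a better estimator. Since means and variances are unknown, OUIS is in general an oracle. We ask how closely an actual estimator can follow such oracles, and how much bias helps.

To our knowledge, the best guarantee of this kind that holds for all policies and all nonnegative rewards is due to Veach and Guibas [12], [11, Theorem 9.2], who introduced FIS as the *balance heuristic*. With $n$ examples from each of $M$ policies, the variance of FIS exceeds that of any nonnegative weighting by at most $(1-1/M)J^2/n$. Owen and Zhou [10] use the behavior policies as control variates, and Kondapaneni et al. [8] identify the optimal control variates with the optimal weights. Kallus, Saito and Uehara [7] and Huh and Seo [6] construct asymptotically optimal estimators. Their guarantees concern a fixed problem as $n\to\infty$, and [6] leaves the finite-sample analysis open.

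Section 2 defines the regret of an estimator as its worst excess MSE in units of $J^2$. Sections 3 to 5 establish the following bounds on the minimax regret, for every $n\ge2$.

| Class of estimators | Lower bound | Upper bound |
|---|---|---|
| Unbiased | $1/(2n)$ | $1/(2n)$ |
| Linear in the rewards | $2^{-14}\,n^{-4/3}$ | $2\,n^{-4/3}$ |
| Arbitrary | $n^{-2}/16$ | $C(1+\log n)^8\,n^{-2}$ |

The first row is the baseline: without bias, the guarantee of FIS cannot be improved. The other two rows are our main results. They answer the question of [9] in the sense of regret, and show that reweighting the rewards captures only part of the possible gain.

We use the following notation. A *design* consists of a finite action set $\mathcal T$ and known policies $\pi_1,\dots,\pi_M,\pi_{\rm test}$, with $p=\sum_i\pi_i>0$ on $\mathcal T$. A *reward model* assigns to each action a distribution on $[0,\infty)$ with finite variance. The data are independent examples $(\tau_t,r_t)$, listed in $n\ge 2$ *rounds*. Each round holds one example from each policy, and $i(t)$ is the policy of example $t$. Policies may be repeated. The sequence of actions is the *path*.

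For an example $(\tau,r)$, put
$$Y=\pi_{\rm test}(\tau)\,r,\qquad Z=\frac{Y}{p(\tau)},\qquad h_i=\frac{\pi_i(\tau)}{p(\tau)} .$$
Then $h=(h_1,\dots,h_M)$ is a probability vector and $\widehat J_{\rm FIS}=\frac1n\sum_tZ_t$. We write $\mathbb E_i$ for the expectation over one example from $\pi_i$, and $\langle f\rangle=\sum_i\mathbb E_if$, so that $\langle fh_i\rangle=\mathbb E_if$. Let $b_i=\mathbb E_iZ$ and $\sigma^2=\langle Z^2\rangle$, and note that $\sum_ib_i=J$. The Euclidean norm is $|\cdot|$, and $C$ denotes absolute constants.

## 2 Theoretical optimal weights

### 2.1 The benchmark

Consider weights $\alpha_i(\tau)\ge0$ with $\sum_i\alpha_i(\tau)=1$, and with $\alpha_i(\tau)=0$ whenever $\pi_i(\tau)=0$. They define the unbiased estimator
$$\widehat J_\alpha=\frac1n\sum_t\frac{\alpha_{i(t)}(\tau_t)}{\pi_{i(t)}(\tau_t)}\,Y_t .$$
Let $V^*=\min_\alpha\mathbb V(\widehat J_\alpha)$, where the minimum is taken with full knowledge of the reward model. The *regret* of an estimator $\widehat J$ is the smallest $\rho\ge0$ such that
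$$\mathrm{MSE}(\widehat J)\le V^*+\rho J^2\qquad\text{for every reward model.}$$
For a class $\mathcal C$ of estimators, $\mathcal R_n(\mathcal C)$ is the supremum over designs of the infimum of the regret over $\mathcal C$. We ignore randomized estimators, since averaging out the randomization can only lower the MSE.

The family $\widehat J_\alpha$ contains FIS, and it contains BIS and OUIS whenever they are defined and unbiased. OUIS need not attain $V^*$, because its derivation in [9] omits the covariances between actions. For instance, take $\pi_1=(\frac23,\frac13)$, $\pi_2=(\frac13,\frac23)$, a uniform target and all rewards equal to 1. FIS is then constant, while the OUIS term of $\pi_1$ takes the two values $\frac35$ and $\frac3{10}$. Thus $V^*$ is the more demanding benchmark.

In all lower bounds, $\pi_{\rm test}$ is uniform and we prescribe the law of $Y$ directly. After rescaling, the same proofs apply when rewards are restricted to $[0,1]$.

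### 2.2 What the optimal weights can achieve

To a vector $\mu\in\mathbb R_+^M$ and an example we associate the loss
$$\ell(\mu)=(Z-\mu\cdot h)^2+\sum_ih_i\,(\mu\cdot h-Z-\mu_i)_+^2 .$$
The first term is the control variate loss of [8, 10]. The second is a cost of keeping the weights nonnegative, and it is essential in Section 5.

**Lemma 1 (Variance of the optimal weights).** *There is a vector $\mu^*\ge0$ with $\sum_i\mu^*_i=J$ such that:*

*(a) $\langle\ell(\mu^*)\rangle\le nV^*$;*

*(b) $\langle\ell(\mu)\rangle\le nV^*+2(\mu^*-\mu)\cdot b$ whenever $0\le\mu\le\mu^*$;*

*(c) $\sigma^2\le nV^*+J^2$ and $\mathbb V(\widehat J_{\rm FIS})\le V^*+J^2/(2n)$.*

*Proof.* Take optimal weights. Put $y_i=\alpha_iY/\pi_i$, with $y_i=0$ where $\pi_i=0$, and $\mu_i^*=\mathbb E_iy_i$. Then $y_i\ge0$, $\sum_ih_iy_i=Z$, $\sum_i\mu_i^*=J$ and $nV^*=\langle\sum_ih_i(y_i-\mu_i^*)^2\rangle$. With $e=Z-\mu^*\cdot h$,
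$$\sum_ih_i(y_i-\mu^*_i)^2=e^2+\sum_ih_i(y_i-\mu_i^*-e)^2\ge e^2+\sum_ih_i(-e-\mu_i^*)_+^2 .$$
This proves (a).

For any $\mu\ge0$ and $e=Z-\mu\cdot h$, we have $\partial_i\ell\ge-2h_i\big(e+(-e-\mu_i)_+\big)\ge-2h_iZ$. Integrating along the segment from $\mu$ to $\mu^*$ gives (b).

Finally,
$$nV^*+|\mu^*|^2=\Big\langle\sum_ih_iy_i^2\Big\rangle=\sigma^2+\sum_i\mathbb E_i(y_i-Z)^2\ge\sigma^2+|\mu^*-b|^2 .$$
Claim (c) follows from $|\mu^*|\le J$, $n\mathbb V(\widehat J_{\rm FIS})=\sigma^2-|b|^2$ and $|b|^2+|\mu^*-b|^2\ge|\mu^*|^2/2$. ∎

Part (c) is the argument of Veach and Guibas, with the term $|\mu^*-b|^2$ kept.

## 3 Unbiased estimators

This section covers every function of the data that is unbiased under all reward models, including cross-fitted and doubly robust estimators.

**Theorem 2 (FIS is minimax among unbiased estimators).** $\mathcal R_n(\text{unbiased})=\dfrac1{2n}$.

The idea is to hide a rare, large reward behind one policy. The oracle knows which policy it is and adjusts its weights accordingly. The estimator usually does not see the reward, and it cannot adjust for all policies at once.

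*Proof.* The upper bound is Lemma 1(c). For the lower bound, take actions $0,\dots,M$ and policies $\pi_i=(1-\epsilon)\delta_0+\epsilon\delta_i$, where $\epsilon/(1-\epsilon)=M^{-1/2}$. Let $Y=\frac12$ on action 0.

Let $G$ be the value of the estimator, as a function of the path, when all rewards observed outside action 0 vanish. Let $K_i$ be the count of action $i\ge1$. The variables $X_i=K_i/(2n\epsilon)$ are independent, each with variance $\sqrt M/(4n)$. By Bessel's inequality, some $i$ satisfies $\mathrm{Cov}(G,X_i)^2\le\mathbb V(G)\mathbb V(X_i)/M$. For this $i$,
$$\mathbb V(G+X_i)\ge\Big(1-\frac1M\Big)\mathbb V(X_i)=\frac{M^{1/2}-M^{-1/2}}{4n}.$$

On action $i$, let $Y=H$ with probability $\theta/H$ and $Y=0$ otherwise. Let $Y=0$ on the remaining actions, so that $J=\frac12+\theta$. Put $W=\frac1{n\epsilon}\sum_{t:\tau_t=i}(Y_t-\theta)$.

The score for $\theta$ is $W/\mathbb V(W)$, and the sample space is finite. Differentiating $\mathbb E\widehat J=\frac12+\theta$ therefore gives $\mathrm{Cov}(\widehat J,W)=\mathbb V(W)$. Now fix $\theta=\frac12$, so that $J=1$. If the value $H$ is never observed, then $\widehat J-W=G+X_i$. Given the path, this has probability at least $(1-\frac1{2H})^n$. Hence
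$$\mathbb V(\widehat J)=\mathbb V(W)+\mathbb E(\widehat J-W-1)^2\ge\mathbb V(W)+\Big(1-\frac1{2H}\Big)^n\,\frac{M^{1/2}-M^{-1/2}}{4n}.$$
The weights with $\alpha_i(0)=1$ give
$$V^*\le\mathbb V(W)+\frac{\epsilon(1-\epsilon)}{4n}\Big(\frac1\epsilon-\frac1{1-\epsilon}\Big)^2=\mathbb V(W)+\frac{M^{1/2}-2+M^{-1/2}}{4n}.$$
Letting $H\to\infty$ shows that the regret is at least $(1-M^{-1/2})/(2n)$. Finally, let $M\to\infty$. ∎

## 4 Estimators that are linear in the rewards

An estimator is *linear* if it equals $\sum_tw_tY_t$, where the $w_t$ are arbitrary real functions of the whole path. It may be biased. This class contains the *Empirical Average* (EA), the normalized and capped versions of BIS and FIS, and least-squares control variate estimators.

**Theorem 3 (Regret of linear estimators).** $2^{-14}\,n^{-4/3}\le\mathcal R_n(\text{linear})\le2\,n^{-4/3}$.

### 4.1 Suboptimality of all linear estimators

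The lower bound quantifies a tension described in [9]. With very noisy rewards, the total weight of an action should be proportional to its count, as in BIS. With deterministic rewards it should be constant, as in EA. Bias relaxes the first requirement, but in the design below $k$ actions must share one bias budget.

*Proof of the lower bound.* Let $2\le k\le n$. Take actions $0,\dots,k$ and the following $k+2$ policies:

- the point mass $\delta_0$;
- the uniform distribution on $\{1,\dots,k\}$;
- the distributions $(1-\frac1k)\delta_0+\frac1k\delta_j$ for $1\le j\le k$.

Let a linear estimator have finite regret $\rho$, and put $\omega(\tau)=\sum_{t:\tau_t=\tau}w_t$.

*Deterministic rewards.* If $Y(\tau)=\pi(\tau)$ for a behavior policy $\pi$, then $J=1$ and $V^*=0$. Thus $\|\sum_\tau\pi(\tau)(\omega(\tau)-1)\|_2\le\sqrt\rho$ for every behavior policy. The uniform policy yields an action $j\ge1$ with $\mathbb E\,\omega(j)\ge1-\sqrt\rho$. Write $\omega=\omega(j)$. The other two types of policies and the triangle inequality give $\|\omega-1\|_2\le2k\sqrt\rho$.

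*Noisy rewards.* The count $K$ of action $j$ is binomial with parameters $2n$ and $1/k$. Its mean is $\lambda=2n/k=np(j)$. Let $Y$ have mean 1 and variance $s^2$ on action $j$, and let it vanish elsewhere. Then $V^*\le\mathbb V(\widehat J_{\rm FIS})\le(s^2+1)/\lambda$. Conditioning on the path and using Cauchy–Schwarz, with $0/0=0$,
$$\mathrm{MSE}\ge s^2\,\mathbb E\sum_{t:\tau_t=j}w_t^2\ge s^2\,\mathbb E[\omega^2/K].$$
Letting $s\to\infty$ forces $\mathbb E[\omega^2/K]\le1/\lambda$. By Cauchy–Schwarz again,
$$\big(\mathbb E|\omega-K/\lambda|\big)^2\le\lambda\,\mathbb E\frac{(\omega-K/\lambda)^2}{K}=\lambda\,\mathbb E\frac{\omega^2}K-2\,\mathbb E\,\omega+1\le2\sqrt\rho .$$

*Combining the two regimes.* We have $\mathbb V(K)\ge n/k\ge1$, so the fourth central moment of $K$ is at most $3\mathbb V(K)^2+\mathbb V(K)\le4\mathbb V(K)^2$. Hölder's inequality gives $\mathbb E|K-\lambda|\ge\frac12\sqrt{\mathbb V(K)}$. Consequently
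$$\tfrac14\sqrt{k/n}\le\mathbb E|K/\lambda-1|\le\sqrt2\,\rho^{1/4}+2k\sqrt\rho .$$
It follows that $\rho\ge\min\{2^{-14}k^2/n^2,\ 2^{-8}/(kn)\}$. Take $k=\lceil n^{1/3}\rceil$. ∎

### 4.2 A matching linear estimator

We learn the control variate of [10] by gradient descent, then shrink the result. Let $\gamma=n^{-2/3}$ and define $\eta$ by $1-2\eta=(1+\gamma)^{-2}$. Start from $c_1=0\in\mathbb R^M$. For the examples $t$ of round $u$, put $e_t=Z_t-c_u\cdot h(\tau_t)$, and set
$$F_u=\sum_ic_{u,i}+\sum_te_t,\qquad c_{u+1}=c_u+\eta\sum_te_t\,h(\tau_t).$$
The estimator is
$$\widehat J_{\rm lin}=\frac{1}{(1+\gamma)\,n}\sum_{u=1}^nF_u .$$
It is linear, takes one pass over the data and uses the same policy evaluations as FIS. Fitting coefficients on earlier rounds only is the idea of the progressive estimator of [8]. The analysis adapts that of the Widrow–Hoff rule [2].

*Proof of the upper bound.* Condition on the rounds before $u$. Let $e=Z-c_u\cdot h$ and $e^*=Z-\mu^*\cdot h$. Put $Q_u=\langle e^2\rangle$ and $Q^*=\langle (e^{*})^2\rangle$, so that $Q^*\le nV^*$ by Lemma 1(a). Then $F_u$ has mean $J$ and variance at most $Q_u$.

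The vector $\sum_te_th(\tau_t)$ has mean $\langle eh\rangle$, and $|\langle eh\rangle|^2\le\sum_i\langle e^2h_i\rangle=Q_u$. Its total variance is at most $\langle e^2|h|^2\rangle\le Q_u$. Moreover $(\mu^*-c_u)\cdot\langle eh\rangle=\langle e(e-e^*)\rangle\ge Q_u-\sqrt{Q_uQ^*}$. Therefore
$$\mathbb E|c_{u+1}-\mu^*|^2-|c_u-\mu^*|^2\le-2\eta Q_u+2\eta\sqrt{Q_uQ^*}+2\eta^2Q_u\le-\eta Q_u+\frac{\eta\,Q^*}{1-2\eta}.$$
Sum over $u$ and use $|\mu^*|\le J$. Since the $F_u-J$ are martingale differences,
$$\mathbb V\Big(\frac1n\sum_uF_u\Big)\le\frac{V^*}{1-2\eta}+\frac{J^2}{\eta n^2}.$$
Now $\eta(1+\gamma)^2\ge\gamma$, and the bias of $\widehat J_{\rm lin}$ is at most $\gamma J$ in absolute value. Hence
$$\mathrm{MSE}(\widehat J_{\rm lin})\le V^*+\frac{J^2}{\gamma n^2}+\gamma^2J^2=V^*+2J^2n^{-4/3}.\qquad∎$$

## 5 Arbitrary estimators

From now on, $L=1+\log n$.

**Theorem 4 (Regret of arbitrary estimators).** $\dfrac1{16n^2}\le\mathcal R_n(\text{all})\le\dfrac{C L^8}{n^2}$.

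### 5.1 A limit for every estimator

*Proof of the lower bound.* Take $\pi_1=(1-\epsilon,\epsilon)$ and $\pi_2=(1,0)$ with $\epsilon=1/n$. The deterministic models $Y=\pi_1$ and $Y=(1-\epsilon)\pi_2$ both have $V^*=0$ and $J\le1$, and their values differ by $1/n$. With probability $(1-1/n)^n\ge\frac14$, the second action is never drawn and the two models produce the same data. Their MSEs therefore sum to at least $1/(8n^2)$. ∎

This design also explains why the benchmark uses nonnegative weights. Signed weights reach zero variance for both $Y=(1,0)$ and $Y=(1,1)$. These two models become indistinguishable as $\epsilon\to0$, so the minimax regret against signed weights does not tend to zero.

### 5.2 A nonlinear estimator

The first ingredient is an online forecaster of $Z$. For $D\ge0$ and a set $I$ of at most $n$ policies, let $\mathcal G(D,I)$ be the set of vectors $\mu\ge0$ supported on $I$ whose entries are multiples of $D/n$ and sum to at most $D$. Put $\beta=800L$, and write $\ell_t$ for the loss on example $t$.

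**Lemma 5 (Forecasting against the loss $\ell$).** *There is a rule that builds functions $g_t:\mathcal T\to[0,D]$ from the examples before $t$ such that, for every finite sequence of examples and every $\mu\in\mathcal G(D,I)$,*
$$\sum_t\big(Z_t-g_t(\tau_t)\big)^2\le\sum_t\ell_t(\mu)+(\beta-2)\,D\,\big(D+\max_tZ_t\big).$$

The proof is in Appendix A. The bound does not depend on $M$, and it is linear rather than quadratic in the largest observation.

We now define the estimator. As long as more than $2L^2$ rounds remain, remove the last half of them, rounded down, as a block. The rounds left form block 0, and the other blocks are numbered chronologically. Let $m_k$ be the number of rounds in block $k$.

Put $D_0=0$ and $I_0=\emptyset$. For $k\ge1$, use the first $m_k$ rounds of the data as a pilot; they all precede block $k$. Let $X_i$ be the sum of $Z_th_i(\tau_t)$ over the pilot, let $X=\sum_iX_i$, and set
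$$D_k=2X/m_k,\qquad I_k=\{i:X_i>X/n\}.$$
Run the forecaster afresh on block $k$ with $(D_k,I_k)$. Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the values observed in the block, and define
$$U_k=\sum_{t\in\text{block }k}\big(Z_t-g_t(\tau_t)+\mathbb E_{i(t)}g_t\big),\qquad P_k=D_k\sum_{j\ge1}\frac1j\log_+\frac{Z_{(j)}}{2D_k},$$
with $P_k=0$ if $D_k=0$. For an absolute constant $C_0$ fixed in Appendix B, the estimator is
$$\widehat J=\frac{1}{n+C_0L^4}\sum_k\big(U_k-2\beta P_k\big).$$

Each $U_k$ is unbiased for $m_kJ$, and by Lemma 5 its excess variance is roughly $\beta J\,\mathbb E\max_tZ_t$. The correction $P_k$ is only of size $J$, up to logarithms. Yet its covariance with $U_k$ is at least of order $J\,\mathbb E\max_tZ_t$, up to terms of order $J^2$. Subtracting it cancels the cost of learning at the price of a very small bias. Appendix B proves that $\widehat J$ attains the upper bound of Theorem 4.

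## 6 Conclusion

Against the best nonnegative weights, FIS has the smallest worst-case regret of any unbiased estimator. Bias improves the exponent from $1$ to $4/3$ for linear estimators, and to $2$ for arbitrary ones. None of these exponents can be improved.

Some questions remain. We do not know whether a logarithmic factor is needed in Theorem 4. Its estimator has large constants and runs on an exponentially large tree, so it would be useful to find an efficient one. Finally, the lower bounds of Theorems 2 and 3 use rewards whose variance is large compared with their squared mean, as with rare clicks. A known bound on this ratio might change the rates.

## A Proof: Forecasting against the loss $\ell$

The construction combines exponential weights with decreasing rates [4, 13], aggregation over several scales [5] and clipping at the running maximum [3].

If $D=0$, take $g_t=0$. Otherwise we may assume by homogeneity that $D=1$. Put $H_0=1$, $H_t=\max(H_{t-1},Z_t)$ and $\tilde Z_t=\min(Z_t,H_{t-1})$. Let $H$ be the final value of $H_t$.

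**Step 1: one aggregation.** Fix $s\in(0,1]$ and a prior $(q_a)$ on finitely many experts. Suppose that at time $t$ their predictions $x_{t,a}$ lie in an interval $[G_t,G_t+R_t]$ with $R_t\le s$. Suppose also that the outcome $z_t$ lies in $[G_t-3s,\,G_t+H_{t-1}]$.

Let $\mathcal L_{t,a}$ be the cumulative square loss of expert $a$, and let $\lambda_t=1/(200sH_{t-1})$. Weight the experts proportionally to $q_a\exp(-\lambda_t\mathcal L_{t-1,a})$. Let $\bar x$ and $\nu$ be the weighted mean and variance of their predictions, and predict
$$\hat x_t=\bar x+\frac{\nu}{16s}.$$
This prediction stays in the interval, because $\nu\le(\bar x-G_t)(G_t+R_t-\bar x)\le s(G_t+R_t-\bar x)$. We claim that, for every $a$,
$$\sum_t(z_t-\hat x_t)^2\le\sum_t(z_t-x_{t,a})^2+200\,sH\log(1/q_a).\tag{1}$$

Fix $t$. Put $e=z_t-\bar x\in[-4s,H_{t-1}]$ and $d_a=x_{t,a}-\bar x$. The numbers $\zeta_a=\lambda_t(2ed_a-d_a^2)$ are at most 1, so $\exp(\zeta_a)\le1+\zeta_a+\zeta_a^2$. Writing $\mathrm{avg}$ for the weighted average,
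$$\mathrm{mix}_t:=-\frac1{\lambda_t}\log\mathrm{avg}_a\exp\big(-\lambda_t(z_t-x_{t,a})^2\big)\ge e^2+\nu-\lambda_t\nu\,(2|e|+s)^2 .$$
On the other hand, $(z_t-\hat x_t)^2\le e^2-e\nu/(8s)+\nu/256$. Thus $(z_t-\hat x_t)^2\le\mathrm{mix}_t$ as soon as
$$\lambda_t(2|e|+s)^2\le\frac{255}{256}+\frac e{8s}.$$
If $|e|\le4s$, the left side is at most $81/200$ and the right side is at least $127/256$. If $e>4s$, the left side is at most $\lambda_t(9e/4)^2\le e/(8s)$. So the condition always holds.

The function $\Phi_t(\lambda)=-\lambda^{-1}\log\sum_aq_a\exp(-\lambda\mathcal L_{t,a})$ is nonincreasing in $\lambda$, by the power mean inequality. The rates $\lambda_t$ are nonincreasing too. Hence the terms $\mathrm{mix}_t=\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)$ sum to at most $\Phi_N(\lambda_N)$, where $N$ is the last time. Since $\Phi_N(\lambda_N)\le\mathcal L_{N,a}+\lambda_N^{-1}\log(1/q_a)$, this proves (1).

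**Step 2: the tree.** Let $s_j=2^{-j}$, and let $d$ be the first index with $s_d<1/n$. For $\mu\in\mathcal G(1,I)$, obtain $\mu^{(j)}$ by setting to zero the entries that are at most $s_j$. The vectors $\mu^{(j)}$ are the nodes at depth $j$ of a tree, in which $\mu^{(j+1)}$ is a child of $\mu^{(j)}$. The root is 0 and the leaves are the vectors $\mu^{(d)}=\mu$.

Given an action, a node $c$ at depth $j$ has the interval $[G,G+R]$, where
$$G=c\cdot h,\qquad R=s_j\sum_{i:c_i=0}h_i .$$
A child adds entries of size at most $s_j$, so its interval is contained in that of its parent.

A leaf $\mu$ predicts $\mu\cdot h$. An internal node at depth $j$ aggregates its children by Step 1, with $s=s_j$ and the outcome $z_t=\max(\tilde Z_t,G_t-3s_j)$. By induction from the leaves, every node predicts inside its own interval, so Step 1 applies. The prediction of the root, as a function of the action, is $g_t$. It lies in $[0,1]$.

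A child that adds $k$ entries receives prior weight proportional to $n^{-2k}$. There are at most $n^2$ pairs of an index and a positive value, so the normalizing constant is at most $(1+n^{-2})^{n^2}\le\exp(1)$. Hence $\log(1/q)\le1+2k\log n$ for this child.

**Step 3: summing along a branch.** Fix $\mu$, and let $k_j$ be the number of its entries in $(s_j/2,s_j]$. Then $\sum_js_jk_j\le2$. The last terms of (1), summed along the branch leading to $\mu$, are therefore at most $200H(2+4\log n)$.

We next replace the outcome of each node by $\tilde Z_t$. For two predictions $x,x'$, changing the outcome by $\delta$ changes the difference of their square losses by at most $2|\delta||x-x'|$. Fix $t$ and put $u=\mu\cdot h-Z_t$. At depth $j$ on the branch we have $G_t\le\mu\cdot h\le1$, so $0\le z_t-\tilde Z_t\le(u-3s_j)_+$. The total change over the branch is at most
$$\sum_j2s_j(u-3s_j)_+\sum_{i:\mu_i\le s_j}h_i\le\sum_ih_i\sum_j2s_j(u-\mu_i-2s_j)_+ .$$
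Comparing the $j$-th term with an integral over $[s_j/2,s_j]$ bounds the right side by
$$\sum_ih_i\cdot4\int_0^\infty(u-\mu_i-2s)_+\,ds=\sum_ih_i(u-\mu_i)_+^2 .$$
This is exactly the second term of $\ell_t(\mu)$.

All nodes now have the same outcome, so the inequalities telescope from the root to the leaf. Replacing $\tilde Z_t$ by $Z_t$ in the result costs at most $2\sum_t(H_t-H_{t-1})\le2H$. The total excess over $\sum_t\ell_t(\mu)$ is at most $(402+800\log n)H\le(\beta-2)(1+\max_tZ_t)$. ∎

## B Proof: Regret of the nonlinear estimator

If $J=0$, the estimator vanishes almost surely. Assume $J>0$ and put $v=nV^*$.

**Step 1: one block with fixed parameters.** Consider a block of $m\le n$ rounds with $(D,I)$ fixed, and write $T=U-2\beta P$. Let $Z_{\max}$ be the largest value in the block, $z_m=\mathbb EZ_{\max}$ and $\psi_m(D)=\mathbb EP$. We show that
$$0\le\psi_m(D)\le CL^2(D+J),\qquad|\psi_m(D)-\psi_m(2J)|\le CL^2|D-2J|,\tag{2}$$
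and that, for every $\mu\in\mathcal G(D,I)$,
$$\mathbb V(T)\le m\langle\ell(\mu)\rangle-2Dz_m+CL^6(D^2+J^2).\tag{3}$$

For $D=0$, the first part of (2) and (3) are immediate. For $D>0$, let $N_s$ count the values $Z_t>s$, and put $\phi(N)=\sum_{j=1}^N1/j$. Then
$$P=D\int_{2D}^\infty\phi(N_s)\,\frac{ds}s .$$
Let $S=\sum_tZ_t$ and $\Lambda=1+\log_+\frac S{2D}$. Since $N_s\le S/s$, we have $\phi(N_s)\le1+\log(S/s)$ for $s<S$, and $\phi(N_s)=0$ otherwise. It follows that $P\le D\Lambda^2$. Also, $P$ is locally Lipschitz in $D$, with $|\partial P/\partial D|=|P/D-\phi(N_{2D})|\le\Lambda^2$ almost everywhere.

Moreover $\Lambda\le L+\log_+\frac JD+\log_+\frac S{nJ}$. By Markov's inequality, the last term exceeds $x>0$ with probability at most $\exp(-x)$. Using $D^2\log_+^4(J/D)\le CJ^2$, we get
$$\mathbb EP^2\le CL^4(D^2+J^2).\tag{4}$$
This gives the first part of (2). The second part follows from the derivative bound when $D\ge J$, and from the first part when $0\le D<J$.

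Next write $U-mJ=\sum_t\xi_t$, where
$$\xi_t=Z_t-b_{i(t)}-g_t(\tau_t)+\mathbb E_{i(t)}g_t .$$
These are martingale differences, and $\mathbb E\xi_t^2\le\mathbb E(Z_t-g_t(\tau_t))^2$. By Lemma 5,
$$\mathbb V(U)\le m\langle\ell(\mu)\rangle+(\beta-2)D(D+z_m).\tag{5}$$

By independence, $\xi_t$ has mean zero given *all* the other examples. Removing example $t$ lowers $\phi(N_s)$ by $1_{\{Z_t>s\}}/N_s$, with $0/0=0$. Hence
$$\mathbb E[\xi_t\,\phi(N_s)]=\mathbb E\big[\xi_t\,1_{\{Z_t>s\}}/N_s\big].$$
When $Z_t>s\ge2D$, we have $\xi_t\ge Z_t-J-D\ge s/2-J$. Summing over $t$ and integrating over $s$,
$$\mathrm{Cov}(U,P)\ge D\int_{2D}^\infty\Big(\frac12-\frac Js\Big)\mathbb P(Z_{\max}>s)\,ds\ge\frac D4(z_m-2D-4J)-2J^2.\tag{6}$$
For the last inequality, the factor $\frac12-\frac Js$ is at least $\frac14$ when $s\ge4J$. It is at least $-J/(2D)$ on the rest of the range, which has length at most $4J$.

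Inserting (4), (5) and (6) into $\mathbb V(T)=\mathbb V(U)-4\beta\,\mathrm{Cov}(U,P)+4\beta^2\mathbb V(P)$ proves (3).

**Step 2: the estimated parameters.** Fix $k\ge1$ and write $m=m_k$. We have $\mathbb ED_k=2J$ and $\mathbb V(D_k)\le4\sigma^2/m$. So the event $J\le D_k\le3J$ fails with probability at most $4\sigma^2/(mJ^2)$.

Off this event, take $\mu=0$, so that $(\mu^*-\mu)\cdot b\le J^2$. On the event, obtain $\mu$ from $\mu^*$ by deleting the entries outside $I_k$ and rounding the others down to multiples of $D_k/n$. Then $\mu\in\mathcal G(D_k,I_k)$, and $i\notin I_k$ implies $X_i\le D_k/2\le2J$. Thus, on the event,
$$(\mu^*-\mu)\cdot b\le\frac{3J^2}n+\sum_i\mu_i^*\,b_i\,1_{\{X_i\le2J\}} .$$

To bound the sum, let $x_t=Z_th_i(\tau_t)$ on the pilot, and let $A_t$ be the event $\sum_{t'<t}x_{t'}\le2J$. Then $\sum_tx_t1_{A_t}\le2J+\max_tZ_t$. The event $A_t$ is independent of $x_t$ and contains $\{X_i\le2J\}$. The pilot has $m$ rounds and $\sum_t\mathbb Ex_t=mb_i$, so taking expectations gives
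$$m\,b_i\,\mathbb P(X_i\le2J)\le2J+z_m .$$
Lemma 1(b) now yields $m\,\mathbb E\langle\ell(\mu)\rangle\le mv+8\sigma^2+10J^2+2Jz_m$.

Let $T_k=U_k-2\beta P_k$, and let $\Delta_k$ be $T_k$ minus its conditional mean given the earlier blocks. Apply (3) conditionally on these blocks. The term $-2D_kz_m$ has mean $-4Jz_m$, which absorbs the term $2Jz_m$. Therefore
$$\mathbb E\Delta_k^2\le m_kv+C\sigma^2+CL^6\big(J^2+\sigma^2/m_k\big).\tag{7}$$
For block 0, Lemma 1(c) gives $\mathbb E\Delta_0^2\le m_0\sigma^2\le m_0v+2L^2J^2$.

**Step 3: summing the blocks.** Let $a_k$ be the number of rounds before block $k\ge1$. By construction, $m_k\le a_k\le2m_k$ and $a_k>L^2$. The $a_k$ thus grow geometrically, there are at most $CL$ blocks, and $\sum_{k\ge1}m_k^{-1/2}\le C/L$.

Put $B=L^4v+L^8J^2$. Lemma 1(c) gives $L^4\sigma^2\le B$, so (7) implies
$$\sum_{j<k}\mathbb E\Delta_j^2\le a_kv+CB,\qquad\sum_j\mathbb E\Delta_j^2\le nv+CB .$$

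We have $T_k=m_kJ+\Delta_k-2\beta\psi_{m_k}(D_k)$. For $k\ge1$, let $\Gamma_k$ be $2\beta\psi_{m_k}(D_k)$ minus its mean. By (2), $\|\Gamma_k\|_2\le CL^3\sigma/\sqrt{m_k}$, and so $\sum_k\|\Gamma_k\|_2\le CL^2\sigma\le C\sqrt B$.

The $\Delta_j$ are mutually orthogonal, and $\Gamma_k$ is orthogonal to $\Delta_j$ for $j\ge k$. Hence
$$\mathbb V\Big(\sum_kT_k\Big)\le nv+CB+2\sum_{k\ge1}\sqrt{a_kv+CB}\;\|\Gamma_k\|_2+\Big(\sum_{k\ge1}\|\Gamma_k\|_2\Big)^2 .$$
Since $a_k\le2m_k$, we have $\sum_k\sqrt{a_kv}\,\|\Gamma_k\|_2\le CL^4\sigma\sqrt v\le CB$. So there is an absolute constant $C_0$ such that
$$\mathbb V\Big(\sum_kT_k\Big)\le nv+C_0B=n(n+C_0L^4)\,V^*+C_0L^8J^2 .$$

Use this constant in the definition of $\widehat J$. Then $\mathbb V(\widehat J)\le V^*+C_0L^8J^2/n^2$. By (2) and $\mathbb ED_k\le2J$, we also have $|\mathbb E\sum_kT_k-nJ|\le CL^4J$, so the bias of $\widehat J$ is at most $CL^4J/n$ in absolute value. Altogether,
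$$\mathrm{MSE}(\widehat J)\le V^*+\frac{CL^8J^2}{n^2}.\qquad∎$$
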